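\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Scal}{\mathcal S}
\newcommand{\Rcal}{\mathcal R}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\Vcal}{\mathcal V}
\newcommand{\Ot}{\widetilde O}
\DeclareMathOperator{\SubOpt}{SubOpt}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Hel}{Hel}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sign}{sign}

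\title{Reinforcement Learning from Dynamic Choices\\ without Conditional Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider offline reinforcement learning with human feedback in which the learner sees only the states and actions of forward-looking people and must find the optimal policy for their common reward. Finite-sample theory for this dynamic discrete choice problem has assumed that the private shocks behind the choices are independent Gumbel variables. This excludes serial correlation and lasting differences between people. We remove the independence assumption. The shocks may be Gumbel noise plus an arbitrary bounded latent process, or an arbitrary Gaussian state-space process. Their law is known, but their values are never observed. Under a form of single-policy coverage that accounts for the private state, a pessimistic algorithm has sample complexity polynomial in the horizon $H$ for general reward and transition classes. It needs no reward normalization and no rank or mixing condition. For the first family of shocks and known transitions, we determine the minimax suboptimality up to absolute constants. With $N$ candidate rewards, coverage coefficient $C$ and $n\ge C^2H^4\log_2N$ trajectories, it is $H\sqrt C\,(\log N/n)^{1/4}$. Persistence therefore raises the sample complexity from order $\varepsilon^{-2}$ to order $\varepsilon^{-4}$, and the usual order returns when the shocks have short memory. The main tool is a dimension-free stability inequality that takes the place of the Hotz--Miller inversion.
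\end{abstract}

\section{Introduction}

\textit{Reinforcement learning with human feedback} (RLHF) seeks a good policy when the reward must be inferred from what people do. The \textit{dynamic discrete choice} (DDC) model of \citet{rust} is the standard description of such data when people plan ahead. A person maximizes the expected sum of a reward and of shocks that only the person sees. \citet{lyw} brought this model into offline RLHF. For linear MDPs under single-policy coverage they bounded the suboptimality by $\Ot(|\Acal|d^{3/2}H^2e^Hn^{-1/2})$, and they asked whether the factor $|\Acal|e^H$ can be improved.

Their analysis, like the later finite-sample work known to us, takes the shocks to be independent Gumbel variables. This \emph{conditional independence} assumption says that nothing hidden from the learner lasts longer than one step. It fails when the data are pooled from people with different tastes, or when a person knows something today about what they will want tomorrow. Relaxing it is a long-standing aim of the DDC literature.

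Three difficulties arise without it. (i) The observed choice probabilities are mixtures whose weights depend on earlier choices, so the inversion of \citet{hm} no longer returns the action values. (ii) Recovering the components of these mixtures requires rank conditions and can be very ill-conditioned. (iii) The data come from people who act on private information, whereas the learner's policy cannot use it. This leads to our question:
\begin{center}
\textit{When private shocks persist over time, can the optimal policy still be learned\\ from polynomially many trajectories of choices, and at what rate?}
\end{center}

\paragraph{Our Results.}
It can, and we find the rate.
(i) Theorem~\ref{thm:stab} shows that the excess risk of one convex loss controls the value, relative to the human, of every covered policy. The constants do not depend on the size of the state space or on the dimension or memory of the private state.
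(ii) Theorem~\ref{thm:upper} turns this into a pessimistic algorithm with polynomial sample complexity. It covers general model classes and linear MDPs.
(iii) Theorem~\ref{thm:lower} gives a lower bound that matches in $H$, $C$, $\log N$ and $n$ simultaneously.
(iv) Theorem~\ref{thm:fast} recovers the rate $n^{-1/2}$ for shocks with short memory. In the model of \citet{lyw} with a non-myopic human and density-ratio coverage, it has no factor $|\Acal|e^H$ and needs no identification assumption.
(v) Theorem~\ref{thm:rkhs} attains the optimal rate for kernel rewards in one pass over the data.

The table lists the rates for a class of $N$ models. The constant $K$ measures memory and is defined in \eqref{eq:memory}.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Shocks & Transitions & Suboptimality\\ \hline
Gumbel plus any bounded latent process & known & $\Theta\big(H\sqrt C(\log N/n)^{1/4}\big)$\\
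The same, with latent part in $[-1,1]$ & unknown & $\Ot\big(H^{3/2}\sqrt C(\log N/n)^{1/4}\big)$\\
Any Gaussian state-space process & unknown & $\Ot\big(H^{3}\sqrt C(\log N/n)^{1/4}\big)$\\
Gumbel plus a short-memory process & known & $O\big(H^{3/2}\sqrt{CK\log N/n}\big)$\\
Independent Gumbel & unknown & $\Ot\big(H^{2}\sqrt{C\log N/n}\big)$\\ \hline
\end{tabular}
\end{center}

\subsection{Related Work}

\paragraph{Learning Rewards from Human Choices.}
After \citet{lyw}, \citet{kang} gave an empirical risk minimization method for DDC models. \citet{vdl} developed efficient inference from the fact that the log choice probability identifies differences of policy values. \citet{sk} proved fast rates for entropy-regularized inverse reinforcement learning with linear rewards. Their bounds allow misspecification, but then concern the best-fitting logit model and not the person's reward. All of these works fit the independent Gumbel model; \citet{rr} survey the area. For static comparisons, \citet{sith} and \citet{golz} show that ignoring heterogeneity can lead to the wrong policy.

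\paragraph{Dynamic Discrete Choice with Persistent Unobservables.}
\citet{ks} and \citet{hs} identify models with latent types or latent Markov states. \citet{norets} and \citet{am} give estimators, and \citet{agl} eliminate fixed effects in structured logit models. These results concern identification and large-sample behavior in a fixed model. They can learn or eliminate the law of the latent process, which we take as known. Our bounds are uniform, finite-sample, and valid when the reward is not identified.

Convex duality is a standard route to inverting choice probabilities. See \citet{ar} for static models and \citet{cgs} for conditionally independent dynamic ones. Our loss is the Fenchel--Young loss of a perturbed optimizer \citep{berthet}. For independent Gumbel shocks it is the maximum causal entropy loss \citep{ziebart}. Stability of optimal transport potentials \citep{dm} is a static relative of Theorem~\ref{thm:stab}.

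\paragraph{Offline Reinforcement Learning and Pessimism.}
We use pessimism under single-policy coverage in the manner of \citet{jin}, \citet{rash} and \citet{us}. Measuring a policy against a reference policy follows \citet{cheng} and \citet{zhan}. Adding a reward-fitting loss to the policy value follows \citet{liu} and \citet{cen}. What is new here is the inequality that makes this scheme valid for dependent shocks, and the lower bound showing that the resulting rate is optimal.

\subsection{Notations and Preliminaries}
Write $[H]=\{1,\dots,H\}$. The MDP has a standard Borel state space $\Scal$, a finite action set $\Acal$ with $|\Acal|\ge2$, kernels $P=(P_h)$ and a known initial law. An unknown initial law can be absorbed into one extra transition. A \emph{reward} is any sequence $f=(f_h)_{h\in[H]}$ of bounded measurable functions on $\Scal\times\Acal$. The true reward is $r$.

A \emph{policy} $\pi$ chooses $a_h\sim\pi_h(\cdot\mid s_h)$. Let $d_h^\pi$ be the resulting law of $(s_h,a_h)$, and let $J_f(\pi)=\E_\pi\sum_hf_h(s_h,a_h)$. We fix a maximizer $\pi^*$ of $J_r$ and put $\SubOpt(\pi)=J_r(\pi^*)-J_r(\pi)$. We write $P_hv(s,a)=\int v\,dP_h(\cdot\mid s,a)$ and $\Hel^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2$, so that $\TV\le\Hel$. The letter $c$ denotes positive absolute constants, and $\Ot$ hides logarithms of $n,H,|\Acal|,C$ and $1/\delta$.

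\section{Problem Formulation}\label{sec:model}

The dataset consists of $n$ independent trajectories $(s_h^i,a_h^i)_{h\in[H]}$, each possibly from a different person. A person carries a \emph{private state} $z_h$ in a standard Borel space, with $z_1$ independent of $s_1$. At step $h$ the person sees $s_h$, $z_h$ and an \emph{innovation} $\xi_h$ independent of the past. The person chooses $a_h$ and receives $r_h(s_h,a_h)+\epsilon_h(s_h,a_h,z_h,\xi_h)$. Then $s_{h+1}\sim P_h(\cdot\mid s_h,a_h)$ and $z_{h+1}\sim q_h(\cdot\mid z_h,\xi_h)$ are drawn independently.

For any reward $f$, put $\bar V^f_{H+1}=0$ and
\begin{align*}
Q_h^f(s,z,\xi,a)&=f_h(s,a)+\epsilon_h(s,a,z,\xi)+\E\big[\bar V^f_{h+1}(s_{h+1},z_{h+1})\mid s,z,\xi,a\big],\\
V_h^f(s,z,\xi)&=\max_aQ_h^f(s,z,\xi,a),\qquad \bar V_h^f(s,z)=\E\,V_h^f(s,z,\xi_h),\qquad W(f)=\E\,\bar V_1^f(s_1,z_1).
\end{align*}
The human follows a rule $b$ that maps $(h,s,z,\xi)$ to a maximizer of $Q^r_h$. We define $\E_b$, $d_h^b$ and $J_f(b)$ as for policies. When the shocks have mean zero, $J_r(\pi)$ is the average utility that the population obtains from $\pi$.

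The human weighs the future as the learner does, which is the case $\gamma=1$ of \citet{lyw}. Future shocks count as utility, as in \citet{rust}. \citet{lyw} leave them out of the continuation value, and Theorem~\ref{thm:fast}(ii) covers both conventions.

\begin{assumption}[\textbf{Shock Model}]\label{ass:shock}
The learner knows the functions $\epsilon_h$ and the law of $(z_h,\xi_h)_h$, and one of the following holds.
\begin{itemize}
\item[(L)] \emph{Mixed logit.} $\epsilon_h=u_h(s,a,z)+\xi(a)$, where $u_h$ is bounded and the $\xi_h(a)$ are independent centered Gumbel variables of unit scale. The kernels $q_h$ do not depend on $\xi_h$.
\item[(G)] \emph{Gaussian.} The $\xi_h$ are standard Gaussian vectors, $z_1=0$, and $z_{h+1}$ is a linear function of $(z_h,\xi_h)$. The shock is $\epsilon_h=\psi_h(s,a)\cdot(z_h,\xi_h)$ with $\psi_h$ bounded, and it has variance at most $1$ for each fixed $(h,s,a)$.
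\end{itemize}
\end{assumption}
Since $z_h$ may store its own history, (L) allows any exogenous latent process. Examples are permanent types, random coefficients, hidden Markov chains and advance news about future tastes. Family (G) contains probit models with autoregressive shocks and Gaussian random coefficients. Its covariances may be singular.

Some knowledge of the law is necessary. Take $H=1$, $a\in\{\pm1\}$, $r(a)=\theta a$ and $u=za$, where $z=-1$ with probability $2/3$ and $z=2$ otherwise. The mean action $\E\tanh(\theta+z)$ is negative at $\theta=0$ and positive at $\theta=1$, so it vanishes at some $\theta\in(0,1)$. The models $(\theta,z)$ and $(-\theta,-z)$ then have centered shocks and the same data law, but opposite optimal actions.

\begin{assumption}[\textbf{Model Class}]\label{ass:class}
The learner knows a class $\Rcal\ni r$ of rewards with values in $[-1,1]$ and a class $\Pcal\ni P$ of kernels.
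\end{assumption}

Our notion of coverage asks for a plausible course of private events under which a person would act as $\pi$ does.

\begin{definition}[\textbf{Single-Policy Coverage}]\label{def:cover}
A \emph{lift} of $\pi$ is a process started from the usual law of $(s_1,z_1)$ that evolves as follows. At step $h$ it draws $a_h\sim\pi_h(\cdot\mid s_h)$, then $\xi_h$ from an arbitrary law depending on the past and on $a_h$, and then $(s_{h+1},z_{h+1})$ from $P_h$ and $q_h$ as above. The policy $\pi$ is \emph{$C$-covered} if it has a lift in which, for every $h$, the law of $(s_h,z_h,\xi_h,a_h)$ is at most $C$ times its law under the human.
\end{definition}

Let $p_h$ be the law of $z_h$, and let $\rho_h$ be the law of $(s_h,a_h,z_h)$ under the human. The usual concentrability coefficient $C_{\rm obs}$ of $\pi$ is the least constant with $d_h^\pi\le C_{\rm obs}d_h^b$ for all $h$. The usual conditions imply ours in several basic cases, but in general they are too weak for learning.

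\begin{proposition}[\textbf{Relation to Standard Coverage}]\label{prop:cover}\
\begin{itemize}
\item[(i)] If the $q_h$ do not depend on $\xi_h$, as in (L), then $\pi$ is $C$-covered if and only if $d_h^\pi\otimes p_h\le C\rho_h$ for all $h$. With no private state this says $C_{\rm obs}\le C$.
\item[(ii)] Under (L), suppose $|u_h|\le U$ and $q_h(\cdot\mid z)\le R\,q_h(\cdot\mid z')$ for all $h,z,z'$. Then, with $K=Re^{4UR}$,
\begin{equation}\label{eq:memory}
d_h^b\otimes p_h\le K\rho_h\qquad\text{for all }h.
\end{equation}
Hence $\pi$ is $KC_{\rm obs}$-covered.
\item[(iii)] Under (G), suppose that $P$ and $\pi$ are deterministic. If the human follows the trajectory of $\pi$ with probability at least $1/C$ from each initial state, then $\pi$ is $C$-covered.
\item[(iv)] For each $H\ge2$ there are two instances of (L) that differ only in the reward, with centered shocks, $|u_h|\le1$ and $C_{\rm obs}\le8$ for $\pi^*$, such that any algorithm using $n\le e^{H-1}/4$ trajectories has $\E\SubOpt\ge(H-1)/4$ on one of them.
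\end{itemize}
\end{proposition}
\begin{proof}The proof is in Appendix~\ref{app:cover}.\end{proof}

\section{Reward Learning from Dependent Dynamic Choices}\label{sec:reward}

We estimate neither choice probabilities nor private states. Instead we score a candidate reward by the convex loss
\[
W(f)-\widehat J(f),\qquad\text{where}\quad\widehat J(f)=\frac1n\sum_{i=1}^n\sum_{h=1}^Hf_h(s_h^i,a_h^i).
\]
Its population excess risk is
\[
D(f)=W(f)-W(r)-J_{f-r}(b).
\]
This is the utility that a person with reward $f$ would lose by following $b$, so $D(f)\ge0$. The unobserved shocks collected along the data do not depend on $f$, which is why they can be left out of the loss.

The two families of shocks enter our bounds through the constants
\begin{equation}\label{eq:kappa}
(\lambda_0,\kappa)=\begin{cases}(C,\ CH)&\text{under (L)},\\[2pt]
\big(3CH,\ 72\,CH^3\sqrt{2\log(2C|\Acal|^H)}\big)&\text{under (G)}.\end{cases}
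\end{equation}

\begin{theorem}[\textbf{Stable Inversion without Conditional Independence}]\label{thm:stab}
Suppose Assumption~\ref{ass:shock} holds and $\pi$ is $C$-covered. For every reward $f$ and every $\lambda\ge\lambda_0$,
\[
\Big|\big[J_f(\pi)-J_f(b)\big]-\big[J_r(\pi)-J_r(b)\big]\Big|\le\lambda D(f)+\frac\kappa\lambda.
\]
\end{theorem}
\begin{proof}The proof is in Appendix~\ref{app:stab}.\end{proof}

\paragraph{Remark.}
The theorem contains an identification result. Suppose an optimal rule $b'$ for $f$ has the same state-action frequencies as $b$. Then $W(r)\ge W(f)-J_{f-r}(b')$ gives $D(f)=0$. Letting $\lambda\to\infty$, we see that the model's known components and the frequencies $d_h^b$ determine $J_r(\pi)-J_r(b)$ for every covered $\pi$. Under (G) this holds even if the choices are deterministic functions of a permanent type.

\section{Policy Learning from Dependent Dynamic Choices via Pessimism}\label{sec:policy}

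Write $J_{f,P'}$ and $W_{P'}$ for $J_f$ and $W$ computed under kernels $P'$. Algorithm~\ref{alg:main} maximizes the improvement over the human. An adversary picks the model and pays $\lambda$ times the loss of Section~\ref{sec:reward}.

\begin{algorithm}[ht]
\caption{Pessimistic Choice Inversion}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Dataset, reward class $\Rcal$, confidence set $\Ccal\subset\Pcal$, weight $\lambda>0$.
\STATE Define $\widehat L(\pi,f,P')=\big[J_{f,P'}(\pi)-\widehat J(f)\big]+\lambda\big[W_{P'}(f)-\widehat J(f)\big]$.
\STATE \textbf{Output:} $\widehat\pi\in\operatorname{argmax}_\pi\inf_{f\in\Rcal,\,P'\in\Ccal}\widehat L(\pi,f,P')$.
\end{algorithmic}
\end{algorithm}

Equivalently, the reward is fitted as though a fraction $1/(1+\lambda)$ of the trajectories had come from $\pi$. An approximate maximizer may be used, and its tolerance is then added to the bounds below.

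\subsection{Suboptimality Gap}

We treat errors in the kernel as errors in the reward. Say that $\Ccal$ is \emph{$\eta_P$-accurate} if $P\in\Ccal$ and, for each $f\in\Rcal$ and $P'\in\Ccal$, there is a reward $\Gamma$ with
\begin{equation}\label{eq:uq}
J_{f,P'}(\pi^*)\ge J_{f-\Gamma}(\pi^*),\qquad W_{P'}(f)\ge W(f-\Gamma),\qquad J_\Gamma(b)\le\eta_P.
\end{equation}
Here $\Gamma$ plays the part of an uncertainty quantifier \citep{jin}. It only has to be small on the data distribution.

\begin{theorem}[\textbf{Suboptimality Gap}]\label{thm:upper}
Suppose Assumptions~\ref{ass:shock} and~\ref{ass:class} hold and $\pi^*$ is $C$-covered. Suppose $\Ccal$ is $\eta_P$-accurate and $\sup_{f\in\Rcal}|\widehat J(f)-J_f(b)|\le\eta_R$. Put $\eta=2\eta_R+\eta_P$. For every $\lambda>0$,
\[
\SubOpt(\widehat\pi)\le2\kappa/\lambda+(1+\lambda)\eta.
\]
For $\lambda=\sqrt{\kappa/\eta}$ we have $\SubOpt(\widehat\pi)\le4\sqrt{\kappa\eta}$.
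\end{theorem}

For finite classes write $\iota=\log(4H|\Rcal||\Pcal|/\delta)$.

\begin{corollary}[\textbf{Polynomial Sample Complexity}]\label{cor:rates}
Suppose Assumptions~\ref{ass:shock} and~\ref{ass:class} hold and $\pi^*$ is $C$-covered. With $\Ccal$ and $\lambda$ chosen as in Appendix~\ref{app:upper}, each of the following holds with probability at least $1-\delta$.
\begin{itemize}
\item[(i)] \emph{Known transitions.} Under (L), if $|\Rcal|=N$, then
\[
\SubOpt(\widehat\pi)\le7H\sqrt C\Big(\frac{\log(2N/\delta)}n\Big)^{1/4}.
\]
With $\delta$ replaced by $1$, the bound holds in expectation.
\item[(ii)] \emph{General model classes.} If $\Rcal$ and $\Pcal$ are finite, then $\SubOpt(\widehat\pi)$ is $\Ot(H^{3/2}\sqrt C(\iota/n)^{1/4})$ under (L) with $|u_h|\le1$, and $\Ot(H^3\sqrt C(\iota/n)^{1/4})$ under (G).
\item[(iii)] \emph{Linear MDPs with random coefficients.} Assume (L) with $|u_h|\le1$. Let $\Lcal$ be a known $d$-dimensional space of bounded functions that contains every $r_h$, every $u_h(\cdot,\cdot,z)$, and $P_hv$ for every bounded $v$. Let $\pi^*$ be the greedy optimal policy with ties broken in a fixed order. Then $\SubOpt(\widehat\pi)=\Ot(d^{3/4}H^{3/2}\sqrt C\,n^{-1/4})$.
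\end{itemize}
\end{corollary}
\begin{proof}Both results are proved in Appendix~\ref{app:upper}.\end{proof}

\paragraph{Remark.}
Theorem~\ref{thm:upper} holds for every $\lambda$, so $C$ need not be known. Tuning as if $C=1$ replaces $\sqrt C$ by $\Ot(C)$. If $W_{P'}$ is computed only up to a uniform error $\eta_W$, the first bound in the theorem increases by at most $2\lambda\eta_W$. This allows for approximate planning and for small errors in the shock law.

\subsection{A Matching Lower Bound}

\begin{theorem}[\textbf{Minimax Lower Bound}]\label{thm:lower}
Let $H\ge3$, $C\ge40$, $N\ge2$ and $n\ge C^2H^4\log_2N$. There exist known deterministic transitions with two actions and at most $3\log_2N$ states per step, a known shock model of type (L), and a class $\Rcal$ of at most $N$ rewards with values in $[0,1]$, with the following properties. For each $r\in\Rcal$ an optimal policy is $C$-covered, and every algorithm satisfies
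\[
\max_{r\in\Rcal}\E\SubOpt(\widehat\pi)\ge cH\sqrt C\Big(\frac{\log N}n\Big)^{1/4}.
\]
If also $n\le e^H$, the shocks can be taken centered with $|u_h|\le2$.
\end{theorem}
\begin{proof}The proof is in Appendix~\ref{app:lower}.\end{proof}

\paragraph{Remark.}
Together with Corollary~\ref{cor:rates}(i), this determines the minimax rate over (L) up to absolute constants. The obstruction is self-selection. In the hard instance, changing the reward by $\theta$ changes what each person chooses. Another part of the reward changes who arrives at these choices, and the two effects cancel exactly. The only trace left in the data has order $\theta^2$. Taking $n=\lfloor e^H\rfloor$ shows that any uniform bound of order $n^{-1/2}$ must carry a factor exponential in $H$, even for two candidate rewards, $C=40$ and $|u_h|\le2$.

\subsection{Faster Rates under Short Memory}

Condition \eqref{eq:memory} says that the current state and action never make a private state more than $K$ times less likely. This limits self-selection and restores the usual rate.

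\begin{theorem}[\textbf{Short Memory and Independent Shocks}]\label{thm:fast}
Assume (L), let the classes in Assumption~\ref{ass:class} be finite, and let $\pi^*$ be $C$-covered. The algorithms in Appendix~\ref{app:fast} satisfy the following with probability at least $1-\delta$.
\begin{itemize}
\item[(i)] If $P$ is known and \eqref{eq:memory} holds for a known $K$, then $\SubOpt(\widehat\pi)\le cH^{3/2}\sqrt{CK\log(2|\Rcal|/\delta)/n}$.
\item[(ii)] If $u_h=0$ and $P$ is unknown, then $\SubOpt(\widehat\pi)\le32H^2\sqrt{C\iota/n}$. The same holds for the human of \citet{lyw} with $\gamma=1$, defined by $b_h\propto\exp Q_h$, $Q_h=r_h+P_hV_{h+1}$ and $V_h=\langle b_h,Q_h\rangle$, when $C_{\rm obs}\le C$.
\end{itemize}
\end{theorem}
\begin{proof}The proof is in Appendix~\ref{app:fast}.\end{proof}

Part (ii) serves as the benchmark for Theorem~\ref{thm:lower}. It rests on the known fact that log choice probabilities act as a shaped reward \citep{hm,vdl}. Its coverage condition is the population version of the feature coverage of \citet{lyw} for one-hot features, and is stronger for general features.

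\section{A One-Pass Algorithm for Reproducing Kernel Hilbert Spaces}\label{sec:rkhs}

Let $P$ be known. Let $\phi$ map $\Scal\times\Acal$ into the unit ball of a separable Hilbert space, and let $\Rcal$ consist of the rewards $f^w_h=\langle w_h,\phi\rangle$ with $\|w_h\|\le1$. The objective of Algorithm~\ref{alg:main} is now convex in $w$. We solve the game by online learning against best responses, as \citet{ss} did for apprenticeship learning.

\begin{algorithm}[ht]
\caption{Pessimistic Choice Inversion in One Pass}\label{alg:pass}
\begin{algorithmic}[1]
\REQUIRE Dataset, weight $\lambda>0$, initial point $w^1=0$.
\FOR{$i=1,\dots,n$}
\STATE Compute an optimal policy $\pi^i$ and an optimal human rule $b^i$ for the reward $f^{w^i}$.
\STATE Simulate one trajectory $(\tilde s_h,\tilde a_h)_h$, from $\pi^i$ with probability $1/(1+\lambda)$ and from $b^i$ otherwise.
\STATE For each $h$, let $w_h^{i+1}$ be the projection of $w_h^i+\frac1{2\sqrt n}\big(\phi(s_h^i,a_h^i)-\phi(\tilde s_h,\tilde a_h)\big)$ onto the unit ball.
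\ENDFOR
\STATE \textbf{Output:} $\widehat\pi=\pi^i$ for a uniformly random $i\in[n]$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\textbf{Suboptimality Gap for RKHS}]\label{thm:rkhs}
Suppose Assumption~\ref{ass:shock} holds, $r\in\Rcal$, and $\pi^*$ is $C$-covered. With $\lambda^2=\kappa\sqrt n/(2H)$, Algorithm~\ref{alg:pass} satisfies $\E\SubOpt(\widehat\pi)\le6\sqrt{\kappa H}\,n^{-1/4}$. Under (L) this equals $6H\sqrt C\,n^{-1/4}$.
\end{theorem}
\begin{proof}The proof is in Appendix~\ref{app:rkhs}.\end{proof}

No eigenvalue decay is assumed. The instance of Theorem~\ref{thm:lower} with $N=2$ is linear in two features, so the bound under (L) is optimal up to a constant. The algorithm solves $2n$ planning problems. Under (L) with finitely many states and private states, these are ordinary and soft value iterations, and the running time is polynomial.

\section{Conclusion}

Conditional independence is not needed to learn an optimal policy from polynomially many dynamic choices. Its role is to speed up the rate: for mixed logit shocks, the minimax rate without it is $n^{-1/4}$ instead of $n^{-1/2}$. Our results assume a known shock law, density-ratio coverage, and a human who weighs the future as the learner does. We have not determined the optimal rate for Gaussian shocks or the optimal power of $H$ for unknown transitions. Our computational guarantee requires known transitions.

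\appendix

\section{Proof for Theorem~\ref{thm:stab}}\label{app:stab}

Put $g=f-r$, $\Delta_h=V_h^f-V_h^r$ and $\bar\Delta_h=\bar V_h^f-\bar V_h^r$. These functions are bounded. Let $\E_*$ denote expectation under the lift of Definition~\ref{def:cover}. The states and actions of the lift have the same law as under $\pi$. We must bound $|J_g(b)-J_g(\pi)|$.

\subsection{Mixed Logit Shocks}

Let $\bar Q_h^f(s,z,a)=Q_h^f(s,z,\xi,a)-\xi(a)$, which does not depend on $\xi$. The Gumbel formulas give $\bar V_h^f=\log\sum_a\exp\bar Q_h^f$ and the choice probabilities $b_h^f(a\mid s,z)=\exp(\bar Q_h^f-\bar V_h^f)$. Hence
\[
x_h(s,z,a):=\log\frac{b_h^r(a\mid s,z)}{b_h^f(a\mid s,z)}=\bar\Delta_h(s,z)-g_h(s,a)-\E\big[\bar\Delta_{h+1}(s_{h+1},z_{h+1})\mid s,z,a\big].
\]
Along any process with the usual initial law in which $(s_{h+1},z_{h+1})$ is drawn from $P_h\otimes q_h$, the sum telescopes:
\begin{equation}\label{eq:tele}
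\E\sum_hx_h=W(f)-W(r)-\E\sum_hg_h(s_h,a_h).
\end{equation}
Let $w_h\in[0,C]$ be the density of $(s_h,z_h,a_h)$ under the lift with respect to its law under the human. Apply \eqref{eq:tele} to both processes and use $\E_be^{-x_h}=1$. This gives
\begin{equation}\label{eq:kl}
D(f)=\sum_h\E_b\big[x_h+e^{-x_h}-1\big],\qquad J_g(b)-J_g(\pi)=\sum_h\E_b\big[(w_h-1)x_h\big].
\end{equation}
For $t\le1$,
\[
\sup_x\big\{tx-(x+e^{-x}-1)\big\}=t+(1-t)\log(1-t)\le t^2.
\]
Take $t=\pm(w_h-1)/\lambda$, which is allowed because $|w_h-1|\le C\le\lambda$. Since $\E_b(w_h-1)^2\le C$, we obtain $|J_g(b)-J_g(\pi)|\le\lambda D(f)+CH/\lambda$.\qed

\subsection{Gaussian Shocks}

There is no formula for the choice probabilities here. We show instead that $\Delta_h$ is nearly constant in the innovation, so that changing the law of the innovation has little effect. The argument combines imitation inequalities, familiar from dynamic mechanism design \citep{pst}, with the Gaussian rotation of Maurey and Pisier \citep{pisier}.

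\paragraph{Step (1): decomposition.}
Let $\gap_h=V_h^f-Q_h^f\ge0$. Whenever $a$ maximizes $Q_h^r(s,z,\xi,\cdot)$,
\[
\Delta_h(s,z,\xi)=g_h(s,a)+\E[\bar\Delta_{h+1}\mid s,z,\xi,a]+\gap_h(s,z,\xi,a).
\]
This holds almost surely under the human, and so, by domination, under the lift. Summing under the lift gives
\[
W(f)-W(r)+\sum_h\E_*[\Delta_h-\bar\Delta_h]=J_g(\pi)+\E_*\sum_h\gap_h.
\]
Under the human, $\E_b[\Delta_h-\bar\Delta_h]=0$, and the same sum gives $D(f)=\E_b\sum_h\gap_h$. Coverage implies $0\le\E_*\sum_h\gap_h\le CD(f)$. Therefore
\begin{equation}\label{eq:decomp}
|J_g(b)-J_g(\pi)|\le CD(f)+\sum_h\E_*|\Delta_h-\bar\Delta_h|.
\end{equation}

\paragraph{Step (2): imitation.}
Fix $h,s,z$ and drop them from the notation. For $t\ge h$, let $\ell_t(s',a')$ be the coefficient of $\xi_h$ when the shock of $(s',a')$ at step $t$ is expanded in the innovations. The variance bound gives $\|\ell_t\|_2\le1$. Run $b$ from $(s_h,z_h,\xi_h)=(s,z,x)$ and put
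\[
\Psi(x)=\E\sum_{t\ge h}\ell_t(s_t,a_t),\qquad G(x)=\E\sum_{t\ge h}\gap_t.
\]
This run has expected payoff $V^r(x)$ under $r$ and $V^f(x)-G(x)$ under $f$. A person whose innovation is $y$ can act at all later steps as though it had been $x$. This adds $\Psi(x)\cdot(y-x)$ to both payoffs. Hence, for all $x$ and $y$,
\begin{equation}\label{eq:mimic}
V^r(y)\ge V^r(x)+\Psi(x)\cdot(y-x),\qquad V^f(y)\ge V^f(x)-G(x)+\Psi(x)\cdot(y-x).
\end{equation}

Realize the transitions as functions of the state, the action and independent uniform variables $\omega$. Given $\omega$, each action sequence determines a path from $s$. Define the seminorm
\[
\|y\|_s=\E_\omega\max_{a_h,\dots,a_H}\Big|\sum_{t\ge h}\ell_t(s_t,a_t)\cdot y\Big|.
\]
Then $|\Psi(x)\cdot y|\le\|y\|_s$ for all $x,y$. For standard Gaussian $\xi$ and $\alpha>0$, Jensen's inequality and a union bound give
\begin{equation}\label{eq:mgf}
\E\exp(\alpha\|\xi\|_s)\le2|\Acal|^He^{\alpha^2H^2/2}.
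\end{equation}

\paragraph{Step (3): rotation.}
Fix an integer $m\ge1$ and let $m\vartheta$ be a right angle. Given vectors $\xi,\xi'$, put $x_j=\cos(j\vartheta)\xi+\sin(j\vartheta)\xi'$ and $\Psi_j=\Psi(x_j)$ for $0\le j\le m$. Apply the first inequality of \eqref{eq:mimic} to $(x,y)=(x_j,x_{j+1})$ and the second to $(x,y)=(x_{j+1},x_j)$:
\[
\Delta(x_{j+1})-\Delta(x_j)\le G(x_{j+1})+(\Psi_{j+1}-\Psi_j)\cdot(x_{j+1}-x_j).
\]
We have $2x_j-x_{j-1}-x_{j+1}=2(1-\cos\vartheta)x_j$. So summation by parts turns the sum of the last terms into
\[
\Psi_m\cdot(x_m-x_{m-1})-\Psi_0\cdot(x_1-x_0)+2(1-\cos\vartheta)\sum_{j=1}^{m-1}\Psi_j\cdot x_j.
\]
Put $S=\|\xi\|_s+\|\xi'\|_s$. Then $\|x_j\|_s\le S$ and $\|x_{j+1}-x_j\|_s\le\vartheta S$. The last display is therefore at most $(2\vartheta+m\vartheta^2)S\le6S/m$. Running the same argument backwards along the path, we conclude that
\begin{equation}\label{eq:path}
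|\Delta(\xi)-\Delta(\xi')|\le\sum_{j=0}^mG(x_j)+\frac{6S}m.
\end{equation}

\paragraph{Step (4): change of measure.}
Take $(s,z,\xi)=(s_h,z_h,\xi_h)$, and adjoin an independent standard Gaussian $\xi'$ to both processes. The law of $(s_h,z_h,\xi_h,\xi')$ under the lift is still at most $C$ times its law under the human. Under the human, each $x_j$ is standard Gaussian and independent of $(s_h,z_h)$. Thus
\[
\E_*G(x_j)\le C\,\E_bG(x_j)=C\,\E_b\sum_{t\ge h}\gap_t\le CD(f).
\]
Jensen's inequality and \eqref{eq:mgf} give $\exp(\alpha\E_*\|\xi_h\|_{s_h})\le2C|\Acal|^He^{\alpha^2H^2/2}$, and likewise for $\xi'$. Optimizing over $\alpha$ yields $\E_*S\le2\Lambda$, where $\Lambda=H\sqrt{2\log(2C|\Acal|^H)}$.

Since $\bar\Delta_h$ is the average of $\Delta_h$ over $\xi'$, \eqref{eq:decomp} and \eqref{eq:path} imply
\[
|J_g(b)-J_g(\pi)|\le C\big(1+H(m+1)\big)D(f)+\frac{12H\Lambda}m\le3CHm\,D(f)+\frac{12H\Lambda}m.
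\]
Choose $m=\lfloor\lambda/(3CH)\rfloor\ge\lambda/(6CH)$. The right side is at most $\lambda D(f)+72CH^2\Lambda/\lambda$, as claimed.\qed

\section{Proof for Theorem~\ref{thm:upper} and Corollary~\ref{cor:rates}}\label{app:upper}

\subsection{Proof for Theorem~\ref{thm:upper}}

If $\lambda<\lambda_0$, then $2\kappa/\lambda\ge2H$ and the bound is trivial. Assume $\lambda\ge\lambda_0$, and define
\[
L(\pi,f)=J_f(\pi)+\lambda W(f)-(1+\lambda)J_f(b).
\]
For every reward $f$, whether or not it lies in $\Rcal$, Theorem~\ref{thm:stab} gives
\begin{equation}\label{eq:saddle}
L(\pi^*,f)-L(\pi^*,r)=J_{f-r}(\pi^*)-J_{f-r}(b)+\lambda D(f)\ge-\kappa/\lambda.
\end{equation}
For $f\in\Rcal$ and $P'\in\Ccal$, take $\Gamma$ from \eqref{eq:uq}. Then
\[
\widehat L(\pi^*,f,P')\ge L(\pi^*,f-\Gamma)-(1+\lambda)(\eta_R+\eta_P)\ge L(\pi^*,r)-\kappa/\lambda-(1+\lambda)(\eta_R+\eta_P).
\]
By the choice of $\widehat\pi$,
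\[
\inf_{f,P'}\widehat L(\pi^*,f,P')\le\widehat L(\widehat\pi,r,P)\le L(\widehat\pi,r)+(1+\lambda)\eta_R.
\]
Since $L(\pi^*,r)-L(\widehat\pi,r)=\SubOpt(\widehat\pi)$, the first claim follows. Now let $\lambda=\sqrt{\kappa/\eta}$. If $\lambda\ge1$, the bound is at most $4\sqrt{\kappa\eta}$. Otherwise $\sqrt{\kappa\eta}>\kappa\ge H$, and the second claim is trivial.\qed

\subsection{Proof for Corollary~\ref{cor:rates}}
In each case we bound $\eta$ and take $\lambda=\sqrt{\kappa/\eta}$.

\paragraph{(i).}
Take $\Ccal=\{P\}$ and $\eta_P=0$. Hoeffding's inequality allows $\eta_R=H\sqrt{2\log(2N/\delta)/n}$, and $4\cdot2^{3/4}<7$. The expected supremum of the deviations is at most $H\sqrt{2\log(2N)/n}$. The first bound of Theorem~\ref{thm:upper} is affine in $\eta$, so the claim in expectation follows too.

\paragraph{(ii).}
Let $\Ccal$ consist of the kernels whose transition log-likelihood is within $\iota$ of the maximum at every step. Put $T_h(s,a)=\TV(P_h(\cdot\mid s,a),P'_h(\cdot\mid s,a))$ for $h<H$, and $T_H=0$. By Lemma~\ref{lem:mle} and Hoeffding's inequality, with probability at least $1-\delta$ we have $P\in\Ccal$, $J_T(b)\le H\sqrt{3\iota/n}$ for all $P'\in\Ccal$, and $\eta_R\le H\sqrt{2\iota/n}$.

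Let $X$ denote a person's total payoff. Choose $B\ge H$ such that $\E(|X|-B)_+\le H/n$ for all rules, all kernels and all rewards in $\Rcal$. Under (L), $|X|\le2H+\sum_h\max_a|\xi_h(a)|$, so $B=cH\log(n|\Acal|)$ works. Under (G), condition on $s_1$ and on the variables $\omega$ of Appendix~\ref{app:stab}. The total shock is then one of $|\Acal|^H$ centered Gaussians of variance at most $H^2$, so $B=cH\sqrt{H\log|\Acal|+\log n}$ works.

Run any rule $b'$ under $P$ and under $P'$ with the same private process, coupling the transitions maximally while the runs agree. The runs separate with probability at most $J_T(b')$. Their expected payoffs therefore differ by at most $2BJ_T(b')+2H/n$. The same bound holds for $\pi^*$ without shocks. So \eqref{eq:uq} holds with $\Gamma_h=2BT_h+2/n$, and $\eta\le cHB\sqrt{\iota/n}$. Substituting \eqref{eq:kappa} gives both rates.

\paragraph{(iii).}
Let $\Rcal$ and $\Pcal$ consist of all $[-1,1]$-valued rewards and all kernels that are linear in the stated sense. Put $B=H(2+\log|\Acal|)$. For $\ell'\in\Lcal$, let $\pi_{\ell'}(s)$ be the greedy action. Let $\Vcal$ consist of the functions
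\[
s\mapsto\log\sum_ae^{\ell(s,a)}\quad\text{and}\quad s\mapsto\ell(s,\pi_{\ell'}(s)),\qquad\ell,\ell'\in\Lcal,\quad\|\ell\|_\infty\le B.
\]
In every model $(f,P')\in\Rcal\times\Pcal$, the functions $\bar V_h^f(\cdot,z)$ and the value functions of $\pi^*$ belong to $\Vcal$.

Consider the functions $\sign(\ell_1(s,a))\,(\ell_2(s,a)-v(s'))$ with $\ell_1,\ell_2\in\Lcal$, $\|\ell_2\|_\infty\le2B$ and $v\in\Vcal$. On $n$ points, the signs of $\ell_1$ and the greedy actions of $\ell'$ are determined by the signs of at most $n|\Acal|^2$ linear forms in $d$ variables. They thus form $(n|\Acal|)^{O(d)}$ patterns. The balls containing $\ell$ and $\ell_2$ have $(B/n)$-nets of size at most $(5n)^d$ in the supremum norm. By symmetrization, Massart's finite class lemma and McDiarmid's inequality, with probability at least $1-\delta/2$ all these functions have empirical means within
\[
\beta=cB\sqrt{d\log(nH|\Acal|/\delta)/n}
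\]
of their expectations, at every step $h<H$. The same argument gives $\eta_R\le H\beta$ with probability at least $1-\delta/2$.

Let $\Ccal$ be the set of $P'\in\Pcal$ such that, for all $h<H$, $\ell_1\in\Lcal$ and $v\in\Vcal$,
\[
\Big|\frac1n\sum_i\sign(\ell_1(s_h^i,a_h^i))\big(P'_hv(s_h^i,a_h^i)-v(s_{h+1}^i)\big)\Big|\le\beta.
\]
On the above event $P\in\Ccal$. For $P'\in\Ccal$, the choice $\ell_1=(P_h'-P_h)v$ gives $\E_b|(P'_h-P_h)v|\le2\beta$.

The set $\{(P'_h-P_h)v:v\in\Vcal\}$ is a bounded subset of $\Lcal$. Choose from it a basis $e_1,\dots,e_k$ of its span whose absolute determinant is at least half the supremum. By Cramer's rule, every element has coefficients in $[-2,2]$; this is the barycentric spanner of \citet{ak}. Thus $\Gamma_h=2\sum_j|e_j|$ satisfies $P'_hv\ge P_hv-\Gamma_h$ for all $v\in\Vcal$, and $\E_b\Gamma_h\le4d\beta$. Put $\Gamma_H=0$. Backward induction in the Bellman equations now gives \eqref{eq:uq} with $\eta_P=4dH\beta$. Hence $\eta=\Ot(d^{3/2}H^2n^{-1/2})$.\qed

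\section{Proof for Theorem~\ref{thm:lower}}\label{app:lower}

Put
\[
m=H-2,\qquad k=\lfloor\log_2N\rfloor,\qquad\theta=\frac{\sqrt C}{200}\Big(\frac kn\Big)^{1/4}\le\frac1{48m}.
\]
Let $M=C/20-1\ge1$ and $F(t)=1/(1+Me^t)$. Then $F(0)=20/C\le1/2$ and $e^{-|t|}\le F(t)/F(0)\le e^{|t|}$.

\paragraph{Step (1): the MDP.}
The initial state is a uniform context $j\in[k]$. The first action is \emph{stay} or \emph{exit}, and later actions lie in $\{\pm1\}$. The state records $j$, the first action and, after exit only, the second action $a_2$. The rewards are indexed by $(\nu_1,\dots,\nu_k)\in\{\pm1\}^k$. We write $\nu=\nu_j$ within context $j$.

The private state is $z_1=\zeta\in\{\pm1\}^m$, and $z_h=(\zeta,y)$ for $h\ge2$, where $y\in\{\pm1\}$. In the first two steps $r$ and $u$ vanish, except that $u$ equals a constant $u_0$ for exit. At step $i+2$, for $i\in[m]$, action $a$ has
\[
(r,u)=\begin{cases}\big(\tfrac12+\nu\theta a,\ \ \zeta_ia\big)&\text{after stay},\\[2pt]
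\big(\tfrac18(1+\nu a_2),\ \ Lya_2/m\big)&\text{after exit}.\end{cases}
\]
It is optimal to stay and to play $\nu$ in the last $m$ steps, which has value $m/2+m\theta$. Along any path, the returns for $\nu=1$ and $\nu=-1$ sum to at most $m$. So for every policy, the two suboptimalities in context $j$ sum to at least $2m\theta$.

\paragraph{Step (2): the shock law.}
Put $\sigma=m/8$, and take any $L$ with
\begin{equation}\label{eq:L}
L\ge\sigma+1,\qquad2e^{-2(L-\sigma)}\le320\,\theta^2/C.
\end{equation}
Define
\[
\alpha=\frac12\log\frac{\tanh(1+\theta)}{\tanh(1-\theta)},\qquad\theta'=\frac12\log\frac{\cosh(1+\theta)}{\cosh(1-\theta)},\qquad\sigma'=\frac12\log\frac{\cosh(L+\sigma)}{\cosh(L-\sigma)}.
\]
The derivatives of $\log\tanh$ and $\log\cosh$ lie in $[0,1]$ on $[1-\theta,1+\theta]$, so $\alpha,\theta'\in[0,\theta]$. Also $\sigma'\ge\sigma\tanh1\ge m/16$.

The function $t\mapsto\log(F(-t)/F(t))$ is odd, and its derivative is $\frac{Me^t}{1+Me^t}+\frac{Me^{-t}}{1+Me^{-t}}\ge1$. Writing $S=\sum_i\zeta_i$, we can therefore define odd functions $t=t(S)$ and $\bar y=\bar y(S)$ by
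\[
\frac{F(-t)}{F(t)}=e^{2\alpha S},\qquad\bar y=\frac{t+\theta'S}{\sigma'}.
\]
They satisfy
\begin{equation}\label{eq:small}
|t|\le2\theta|S|\le1/24,\qquad|\bar y|\le48\,\theta|S|/m\le1.
\end{equation}
Give $\zeta$ the law $w(\zeta)=Z^{-1}(F(t)F(-t))^{-1/2}$, where $Z$ normalizes, and let $\E[y\mid\zeta]=\bar y$. The law $w$ is even, and $w\le e^{1/12}2^{-m}$. Hence $\E\bar y=0$ and $\E S^2\le2m$. None of these choices depends on $(\nu_j)$.

\paragraph{Step (3): the human's behavior.}
If $a\in\{\pm1\}$ has utility $ax$ plus Gumbel noise, the value of the choice is $\log(2\cosh x)$ and the mean action is $\tanh x$. Up to constants independent of $(\nu,\zeta)$, the value of staying is therefore $\sum_i\log\cosh(\zeta_i+\nu\theta)$, which is a constant plus $\nu\theta'S$. Likewise the value of exiting is $\E[\log\cosh(Ly+\nu\sigma)\mid\zeta]$, which is a constant plus $\nu\sigma'\bar y$. Choose $u_0$ so that the value of exiting minus the value of staying equals $\log M+\nu t$. The person then stays with probability $F(\nu t)$.

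Given the private state, this probability is at least $10/C$. Each later action of $\pi^*$ has conditional probability at least $1/(1+e^2)>1/10$, and these actions do not affect the state. By Proposition~\ref{prop:cover}(i), $\pi^*$ is $C$-covered.

\paragraph{Step (4): those who stay reveal nothing.}
By construction,
\[
w(\zeta)F(\nu t)=Z^{-1}e^{-\nu\alpha S}.
\]
So the probability of staying does not depend on $\nu$. Conditionally on staying, the $\zeta_i$ are independent with weights $e^{-\nu\alpha\zeta_i}$. The actions at steps $i+2$ are then independent, with mean proportional to
\[
\sum_{x=\pm1}e^{-\nu\alpha x}\tanh(x+\nu\theta)=\nu\big[e^{-\alpha}\tanh(1+\theta)-e^\alpha\tanh(1-\theta)\big]=0.
\]
Thus all actions after stay are independent fair coins, for both values of $\nu$.

\paragraph{Step (5): those who exit reveal little.}
The exit probability $q$ does not depend on $\nu$, and $q\ge1-e^{1/24}/2\ge2/5$. After exit, every action except $a_2$ is an independent fair coin. So the law of the trajectory in context $j$ depends on $\nu$ only through $\mu_\nu=\E[a_2\mathbf 1_{\rm exit}]$. The symmetry $(\zeta,y,\nu)\mapsto(-\zeta,-y,-\nu)$ gives $\mu_{-1}=-\mu_1$.

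Use $\E\bar y=0$, the bound $|F(0)-F(\pm t)|\le2F(0)|t|$, and \eqref{eq:small}:
\[
\big|\E[y\mathbf 1_{\rm exit}]\big|=\big|\E[\bar y\,(F(0)-F(\nu t))]\big|\le\frac{48\theta}m\cdot4\theta F(0)\cdot\E S^2\le\frac{7680\,\theta^2}C.
\]
The conditional mean of $a_2$ is $\tanh(Ly+\nu\sigma)$, which is within $2e^{-2(L-\sigma)}$ of $y$. By \eqref{eq:L}, $|\mu_1|\le8000\,\theta^2/C=\frac15\sqrt{k/n}$.

\paragraph{Step (6): Assouad's argument.}
Take two sign vectors that differ only at $j$. The squared Hellinger distance between their trajectory laws is
\[
\frac2k\Big(q-\sqrt{q^2-\mu_1^2}\Big)\le\frac{2\mu_1^2}{kq}\le\frac1{5n}.
\]
The laws of the two datasets are therefore within total variation $1/2$. By Step (1), the two expected suboptimalities in context $j$ sum to at least $m\theta$. Averaging over contexts and sign vectors gives $\max_r\E\SubOpt(\widehat\pi)\ge m\theta/2$. Since $m\ge H/3$ and $k\ge\frac12\log_2N$, this is the stated bound.

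\paragraph{Step (7): centered and bounded shocks.}
Suppose $n\le e^H$. Together with $n\ge C^2H^4$, this forces $H\ge20$ and $\log C\le H/2$. Writing out the constants in Step (3), we have $u_0=0$ exactly when
\[
\tfrac12\log\big(\cosh(L+\sigma)\cosh(L-\sigma)\big)=\log M+\tfrac38m+\tfrac m2\log\big(\cosh(1+\theta)\cosh(1-\theta)\big).
\]
The right side lies between $\log M+0.8m$ and $\log M+0.82m$. For $L\ge\sigma$, the left side is continuous and lies in $[L-\log2,L]$. So there is a solution with $0.8m\le L\le\log(2M)+0.82m\le2m$. It satisfies \eqref{eq:L}, because $L-\sigma\ge2m/3$ and
\[
2e^{-4m/3}\le0.008\,e^{-H/2}\le0.008\sqrt{k/n}=320\,\theta^2/C.
\]
With this $L$, every $u_h(s,a,z_h)$ has mean zero and absolute value at most $2$.\qed

\section{Proof for Theorem~\ref{thm:fast}}\label{app:fast}

\paragraph{(i).}
Use the notation of Appendix~\ref{app:stab}. Score a trajectory by
\[
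\ell_f=\sum_h\int\log b_h^f(a_h\mid s_h,z)\,p_h(dz),\qquad\text{and put}\quad Y_f=\ell_r-\ell_f=\sum_h\int x_h(s_h,z,a_h)\,p_h(dz).
\]
Apply \eqref{eq:tele} to the human's trajectory paired with an independent copy of the private process. This gives $\E_bY_f=D(f)$.

For $f\in\Rcal$ we have $|x_h|\le4H$, so $|Y_f|\le4H^2$. Also $x^2\le(2+|x|)(x+e^{-x}-1)$ for all real $x$. By Jensen's inequality, \eqref{eq:memory} and \eqref{eq:kl},
\[
\E_bY_f^2\le HK\sum_h\E_bx_h^2\le6KH^2D(f).
\]
Let $\widehat\E$ be the sample mean and let $\eta=cKH^2\log(2|\Rcal|/\delta)/n$. By Bernstein's inequality, with probability at least $1-\delta$ we have $|\widehat\E Y_f-D(f)|\le D(f)/2+\eta$ for all $f\in\Rcal$.

Let $\widehat\Rcal$ consist of the rewards whose mean score is within $\eta$ of the best. On the above event, $r\in\widehat\Rcal$ and $D\le4\eta$ on $\widehat\Rcal$. Output a maximizer $\widehat\pi$ of $\min_{f\in\widehat\Rcal}[J_f(\pi)-W(f)]$. By Theorem~\ref{thm:stab}, for every $\lambda\ge C$,
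\[
\SubOpt(\widehat\pi)\le\max_{f\in\widehat\Rcal}\big[D(f)+J_{f-r}(b)-J_{f-r}(\pi^*)\big]\le4(1+\lambda)\eta+CH/\lambda.
\]
Take $\lambda=\sqrt{CH/\eta}$. If this is below $C$, then $\sqrt{CH\eta}>H$ and the claim is trivial. In both cases $\SubOpt(\widehat\pi)\le9\sqrt{CH\eta}$.

\paragraph{(ii).}
For a model $M'=(f,P')$, let $Q'_h(s,a)$, $V'_h(s)$ and $b'_h(a\mid s)$ be the human's action values without the current shock, state values and choice probabilities. Unprimed letters refer to the true model $M$. The advantage $A'_h=Q'_h-V'_h$ equals $\log b'_h$ in our convention. In the convention of \citet{lyw} it equals $\log b'_h+\Ent(b'_h(\cdot\mid s))$, where $\Ent$ is Shannon entropy. In both, telescoping gives
\[
\Phi_{M'}(\pi):=J_{f,P'}(\pi)-\E V_1'(s_1)=J_{A',P'}(\pi).
\]
Keep the models whose choice log-likelihood and transition log-likelihood are each within $\iota$ of their maximum at every step. Output a maximizer $\widehat\pi$ of the minimum of $\Phi_{M'}(\pi)$ over these models. By Lemma~\ref{lem:mle}, with probability at least $1-\delta$ the true model is kept, and every kept model satisfies
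\[
\E_b\Hel^2(b_h,b'_h)\le3\iota/n,\qquad\E_b\Hel^2(P_h,P'_h)\le3\iota/n.
\]
On this event $\SubOpt(\widehat\pi)$ is at most the largest value of $\Phi_M(\pi^*)-\Phi_{M'}(\pi^*)$ over kept models.

Each of $Q'_h$ and $V'_h$ takes values in an interval of length $2H$. Hence $x=\log(b_h/b'_h)$ satisfies $|x|\le4H$, and $|x|\le(2+|x|)|1-e^{-x/2}|\le6H|1-e^{-x/2}|$. At each state it follows that $(\E_{a\sim b_h}x^2)^{1/2}\le6H\Hel(b_h,b'_h)$ and
\[
|\Ent(b_h)-\Ent(b'_h)|\le|\E_{a\sim b_h}x|+\Big|\sum_a(b_h-b'_h)\log b'_h\Big|\le8H\Hel(b_h,b'_h).
\]
So $(\E_b(A_h-A'_h)^2)^{1/2}\le14H\sqrt{3\iota/n}$.

Let $v_h$ be the value function of $\pi^*$ in the model $(A',P')$. It equals the value function of $\pi^*$ in $M'$ minus $V'_h$, so its range has length at most $4H$. The simulation identity and the Cauchy--Schwarz inequality give
\[
\Phi_M(\pi^*)-\Phi_{M'}(\pi^*)=\sum_h\E_{\pi^*}\big[A_h-A'_h+(P_h-P'_h)v_{h+1}\big]\le H\sqrt C\,(14H+4H)\sqrt{3\iota/n}.
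\]
Since $18\sqrt3<32$, the proof is complete.\qed

\section{Proof for Theorem~\ref{thm:rkhs}}\label{app:rkhs}

Write $r=f^{w^*}$ and $\gamma^i=(\phi(\tilde s_h,\tilde a_h)-\phi(s_h^i,a_h^i))_{h\in[H]}$. Then $\|w^*\|^2\le H$ and $\|\gamma^i\|^2\le4H$. Expand $\|w^{i+1}-w^*\|^2$, use that projections do not increase distances, and sum over $i$, as in \citet{zink}:
\[
\sum_i\langle\gamma^i,w^i-w^*\rangle\le\sqrt n\,\|w^*\|^2+\frac1{4\sqrt n}\sum_i\|\gamma^i\|^2\le2H\sqrt n.
\]
The function $w\mapsto W(f^w)$ is a supremum of affine functions, and the expected feature vector of $b^i$ is a subgradient at $w^i$. The $i$th data trajectory is independent of the earlier rounds. So, given those rounds, $(1+\lambda)\gamma^i$ is an unbiased subgradient at $w^i$ of the convex function $w\mapsto L(\pi^i,f^w)$, with $L$ as in Appendix~\ref{app:upper}. Thus
\[
\frac1n\sum_i\E\big[L(\pi^i,f^{w^i})-L(\pi^i,r)\big]\le(1+\lambda)\frac{2H}{\sqrt n}.
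\]
For $\lambda\ge\lambda_0$, the optimality of $\pi^i$ and \eqref{eq:saddle} give $L(\pi^i,f^{w^i})\ge L(\pi^*,f^{w^i})\ge L(\pi^*,r)-\kappa/\lambda$. Hence $\E\SubOpt(\widehat\pi)\le\kappa/\lambda+(1+\lambda)\eta$ with $\eta=2H/\sqrt n$. The case $\lambda<\lambda_0$ is trivial as before. Our choice of $\lambda$ gives the bound $4\sqrt{\kappa\eta}\le6\sqrt{\kappa H}\,n^{-1/4}$.\qed

\section{Proof for Proposition~\ref{prop:cover}}\label{app:cover}

\paragraph{(i).}
In every lift, $(s_h,a_h,z_h)$ has law $d_h^\pi\otimes p_h$, which proves necessity. For sufficiency, draw $\xi_h$ from its conditional law under the human given $(s_h,a_h,z_h)$. This leaves the density ratio unchanged.

\paragraph{(ii).}
Let $o_h=\sup|\bar Q^r_h(s,z,a)-\bar Q^r_h(s,z',a)|$, in the notation of Appendix~\ref{app:stab}. Any two of the laws $q_h(\cdot\mid z)$ are within total variation $1-1/R$. Hence $o_h\le2U+(1-1/R)o_{h+1}$, and so $o_h\le2UR$. It follows that $b^r_h(a\mid s,z)\ge e^{-4UR}b^r_h(a\mid s,z')$ for all $z'$. Therefore $b^r_h(a\mid s,z)$ is at least $e^{-4UR}$ times the observed probability of $a$ at $s$.

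For $h\ge2$, both $p_h$ and the law of $z_h$ given $s_h$ are mixtures of the laws $q_{h-1}(\cdot\mid z)$. So the latter is at least $p_h/R$. For $h=1$ it equals $p_1$. Multiplying the two bounds gives \eqref{eq:memory}.

\paragraph{(iii).}
Draw $s_1$, and condition the human's process on following the trajectory of $\pi$ from $s_1$. Drawing the innovations one at a time from their conditional laws realizes this as a lift. Its density with respect to the human's process is at most $C$.

\paragraph{(iv).}
The first action $a\in\{\pm1\}$ is recorded in the state. Each later step has $r=(1+\nu a)/2$ and $u=ya$, whatever the action. Here $\nu\in\{\pm1\}$ indexes the instance and $y$ is a permanent uniform sign. The values of the two first actions differ by $(H-1)(\nu+2y)$, so the human picks $a\ne y$ with probability at most $e^{-(H-1)}$. Later actions are fair coins.

Each first action has probability at least $1/4$, so $C_{\rm obs}\le8$. The laws of the two datasets are within total variation $2ne^{-(H-1)}\le1/2$. Any algorithm therefore takes the wrong first action with probability at least $1/4$ on one instance, at a cost of $H-1$.\qed

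\section{Auxiliary Lemma}

The following bound on likelihood confidence sets is standard.

\begin{lemma}\label{lem:mle}
Let $(X_i,Y_i)_{i\in[n]}$ be i.i.d., and let the conditional law $k$ of $Y$ given $X$ lie in a finite class $\mathcal K$. Let $\iota\ge\log(2|\mathcal K|/\delta)$, and let $\widehat{\mathcal K}$ consist of the elements whose log-likelihood is within $\iota$ of the maximum. With probability at least $1-\delta$, we have $k\in\widehat{\mathcal K}$, and every $k'\in\widehat{\mathcal K}$ satisfies $\E\Hel^2(k(\cdot\mid X),k'(\cdot\mid X))\le3\iota/n$.
\end{lemma}
\begin{proof}
Let $Z$ be the likelihood ratio of $k'$ to $k$, and let $\chi$ be the expected squared Hellinger distance. Then $\E Z\le1$ and $\E\sqrt Z=(1-\chi/2)^n\le e^{-n\chi/2}$. By Markov's inequality and a union bound, with probability at least $1-\delta$ every $k'$ satisfies $\log Z\le\iota$ and $\frac12\log Z\le\iota-n\chi/2$. The first inequality gives $k\in\widehat{\mathcal K}$. For $k'\in\widehat{\mathcal K}$ we have $\log Z\ge-\iota$, and the second gives $\chi\le3\iota/n$.
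\end{proof}

\end{document}
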